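# Gates Take the Square Root of the Feature-Rank Exponent Until the Context Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Can forgetting help a kernel-attention head compare? Without gates, one normalized nonnegative head needs feature rank $2^{\Theta(m)}$ for Min-IP on three $m$-bit tokens. We show that token-dependent gates lower the optimal rank to $2^{\Theta(\sqrt m)}$. Diagonal gates with entries in $(0,1)$ attain this rank, whereas scalar gates leave it at $2^{\Theta(m)}$. The matching lower bound allows arbitrary matrix gates, arbitrary tokenwise values, query-dependent affine readouts, and exact arithmetic. We then determine how long the gain lasts when the head uses the values and readout of the dense softmax solution. At context length $n$, the logarithm of the optimal rank is $m^{1/2+o(1)}$ if and only if $n=o(\log m)$. A power saving over $m$ survives up to length $(1-\varepsilon)\log_2m$. Once $n=\omega(\log m)$, every gated head with this readout needs rank $2^{m^{1-o(1)}}$.

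## 1 Introduction

Comparing candidates against a query is a small computation on which attention architectures already differ. In *Min-IP*, a Boolean query $x\in\{0,1\}^m$ must report its smallest inner product, or *overlap*, with a token of the sequence. Dense softmax does this with $m$-dimensional scores. Opazo (2026) proved that a normalized nonnegative kernel head needs $2^{\Theta(m)}$ features, even for a final causal query with two candidates.

That proof relies on each candidate receiving its weight independently of its competitor. A single kernel must then order all overlap levels, and the required preferences multiply along a chain of levels.

Many recurrent forms of linear attention do not have this independence. They apply a token-dependent *gate* to the stored summary before adding the next token (Peng et al., 2021; Gu and Dao, 2023; Yang et al., 2024). Gates are usually motivated as a way to discard old information. They also let a later candidate change the weight of an earlier one. However, the gate acts before the query arrives, so it cannot know which candidate is better. We ask how much feature rank this interaction can save.

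At three tokens, it replaces the exponent $m$ by $\sqrt m$, and this is optimal. The gain then decreases rapidly with context length. For the standard readout, the exponent itself grows exponentially in the number of tokens until it is nearly linear in $m$.

**Contributions.**

- A tight $2^{\Theta(\sqrt m)}$ bound for gated heads at length three, with arbitrary values and affine readouts. It separates diagonal from scalar gates and shows that full matrices give no further improvement in the order of the exponent.
- A transition at logarithmic context length, from rank $2^{m^{1/2+o(1)}}$ to rank $2^{m^{1-o(1)}}$, for heads that output the weighted average overlap.

## 2 Task and architecture

### 2.1 Causal Min-IP

Write an input as $(y_k,\ldots,y_1,x)$, with tokens in $\{0,1\}^m$. The last token $x=y_0$ is the query, and $y_j$ is the *source* at *lag* $j\ge1$. Put $u_j=\langle x,y_j\rangle$. The target is $\min_{0\le j\le k}u_j$. The self-overlap $u_0$ is at least every other overlap.

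A head is *correct up to length $n$* if its error is strictly below $1/2$ on all inputs of length at most $n$. Equivalently, it is correct at every position of every length-$n$ sequence under causal masking.

### 2.2 Gated nonnegative kernel attention

A head of feature rank $r$ has arbitrary tokenwise maps $\phi_Q,\phi_K$ into $\mathbb R^r$, a value map $\phi_V$ of any finite width, and a gate $\Gamma$ into $\mathbb R^{r\times r}$. Starting from zero, it updates

$$
S_t=\Gamma(x_t)S_{t-1}+\phi_K(x_t)\phi_V(x_t)^\top,\qquad
\zeta_t=\Gamma(x_t)\zeta_{t-1}+\phi_K(x_t).
$$

Its prediction is an affine function of $S_t^\top\phi_Q(x_t)/\zeta_t^\top\phi_Q(x_t)$, with coefficients depending arbitrarily on $x_t$. Unrolling the recurrence, the prediction on $(y_k,\ldots,y_1,x)$ is

$$
\frac{\sum_{j=0}^kp_j\,g_x(y_j)}{\sum_{j=0}^kp_j},\qquad
p_j=\phi_Q(x)^\top\Gamma(y_0)\cdots\Gamma(y_{j-1})\phi_K(y_j).
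\tag{1}
$$

The scalars $g_x(y)$ combine values and readout and are unrestricted. We require $p_j\ge0$ and a positive denominator on every valid input. Features may be signed, and arithmetic is exact. Taking $\Gamma=I$ gives the causal version of Opazo's model.

Let $r_{\rm gate}(m,n)$ be the least rank of a head that is correct up to length $n$. Let $r_{\rm ov}(m,n)$ be the least rank with the *overlap readout* $g_x(y)=\langle x,y\rangle$. This is the readout of the dense softmax solution and of its $2^m$-feature factorization (Opazo, 2026). Hence

$$
r_{\rm gate}(m,n)\le r_{\rm ov}(m,n)\le2^m.
$$

Our lower bounds use two consequences of Equation (1). First, prepending tokens leaves the existing weights unchanged. Second, index rows by queries and columns by source sequences. Then each source weight is a matrix of rank at most $r$, and the denominator is a matrix of rank at most $r+1$.

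## 3 A square-root exponent at three tokens

**Theorem 1 (Three-token gated rank).** *As $m$ grows,*

$$
r_{\rm gate}(m,3)=2^{\Theta(\sqrt m)}.
$$

*The upper bound holds with the overlap readout and diagonal gates whose diagonal entries lie in $(0,1)$.*

### 3.1 Why a gate changes the problem

With a gate, the older candidate's weight can depend on the difference of the two overlaps. Give the newer candidate weight one, and give the older one weight $T(u_2-u_1)$, where

$$
T(z)=\left(\frac{\sin\pi\sqrt z}{\pi\sqrt z}\right)^2.
\tag{2}
$$

This entire function is small for $z\ge1$ and large for $z\le-1$. It therefore performs the comparison, while growing only to $e^{O(\sqrt m)}$ on the relevant range. Sampling its power series gives $2^{O(\sqrt m)}$ products of a query feature, a gate entry, and a key feature (Appendix A).

The lower bound has two difficulties. Arbitrary values allow a worse key to receive a large weight, provided its value is close to the correct answer. Exact arithmetic also allows weights of any magnitude. We remove the first difficulty by multiplying each weight by a linear factor that vanishes at its one exceptional overlap. We remove the second by rescaling rows and columns. Averaging then gives a polynomial of degree $O(\log(rm))$ that is bounded on $\Omega(m)$ consecutive integers and large just beyond them. Such a polynomial has degree $\Omega(\sqrt m)$. Appendix B gives the proof.

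### 3.2 Scalar gates and a second reading

Different features must be able to decay at different rates. If $\Gamma(y)=\gamma(y)I$ with $\gamma>0$, the optimal rank at length three remains $2^{\Theta(m)}$.

The direction of the interaction also matters. Suppose the head reads $(y,z,y,z,x)$ and answers only at the end. Each candidate can then gate a copy of the other, and rank $2^{O(\log^3m)}$ suffices. Appendix A.4 proves both statements.

## 4 Longer contexts remove the gain

**Theorem 2 (Logarithmic context transition).** *For every $0<\varepsilon<1/2$ there are $c,C>0$ such that, for all sufficiently large $m$ and all $n\ge3$,*

$$
c\min\{2^{cn}\sqrt m,\ m^{1-\varepsilon}\}
\ \le\ \log_2r_{\rm ov}(m,n)\ \le\ C^nm^{1/2+\varepsilon}.
$$

*Moreover, $\log_2r_{\rm ov}(m,n)\le m^{1-c}$ whenever $n\le(1-\varepsilon)\log_2m$.*

Thus the exponent is $m^{1/2+o(1)}$ exactly when $n=o(\log m)$, and it is $m^{1-o(1)}$ when $n=\omega(\log m)$.

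For the construction, each source is compared with all newer sources, in proportion to their weights. Comparisons with sources that have already lost must be suppressed. This costs a constant factor in the exponent for each additional token (Appendix A.3).

For the lower bound, read the sources from newest to oldest and follow the denominator. A source that lowers the running minimum must at least double it. All sources that stay above that minimum can together at most double it. Averaging turns the denominator into an approximate polynomial of degree $O(\log r)$ in the overlaps.

The main step shows that a bound on the gain from *one* additional source also bounds the gain from *many*. Move the first added overlap twice as fast as the others. Far in one direction, all added sources lose. Far in the other, the first beats the rest. In both cases only one source matters, and low degree transfers this bound to the interval between them.

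Successive sources therefore share a single bound on their total gain. After a constant number of suitable sources, the one-source bound holds at a much finer scale. Repeating this argument eventually leaves too little gain for the required doublings. Appendix C gives the proof.

## 5 Related work

The task, the ungated model, and the closest lower bound are due to Opazo (2026). His argument covers position-dependent maps, but it does not cover weights that depend on another source. Theorem 1 shows that his conclusion changes in that setting. Our use of well-separated queries in Appendix C.1 is adapted from his code argument.

| Work | Model | Main guarantee |
|---|---|---|
| Opazo (2026) | Ungated nonnegative head | Rank $2^{\Theta(m)}$ for three-token Min-IP |
| Muça Cirone et al. (2024) | Selective linear recurrences | Function classes for diagonal and dense transitions |
| Cohen-Karlik et al. (2025) | Simplified selective layers | Polynomial-degree separation from linear attention |
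| This work | Gated nonnegative head | Rank $2^{\Theta(\sqrt m)}$ at length three, and a logarithmic context transition |

Li et al. (2025) interpret gates as sample weights in in-context learning. Zattra et al. (2026) separate input-dependent from state-dependent gates on induction tasks. Arora et al. (2024) and Steifer (2026) bound recurrent memory at finite precision, and the former introduced rereading as a remedy. Counting bits cannot give our bounds, because three tokens contain only $3m$ bits. We know of no earlier feature-rank bounds for gated Min-IP.

Several tools are classical. Square-root degree bounds for OR go back to Nisan and Szegedy (1994), and their matrix counterpart to Razborov (2003). Appendix B.1 is a form of Sherstov's (2011) pattern matrix method. Rescaling before a spectral estimate follows the idea of Forster (2002). Our feature sampling is the random Maclaurin method of Kar and Karnick (2012). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), sinc products (Ingham, 1934), and the comparison polynomial of Newman (1964).

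## 6 Limitations and conclusion

The results concern one normalized head with nonnegative effective weights and tokenwise values. Many practical gated models omit the normalizer or allow negative weights. Our constructions use signed query features, and for $n>3$ they use nondiagonal gates.

Theorem 1 allows arbitrary values. The lower bound of Theorem 2 is proved for the overlap readout, and its extension to arbitrary values remains open. We also do not determine the exponent when $n$ is a constant multiple of $\log m$.

Within this model, gates give a large saving on a task that requires no long-term memory. With the overlap readout, the power saving in the exponent disappears just beyond logarithmic length.

## References

- S. Arora et al. Just read twice: closing the recall gap for recurrent language models. arXiv:2407.05483, 2024.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
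- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- E. Cohen-Karlik et al. On the expressivity of selective state-space layers: a multivariate polynomial approach. arXiv:2502.02209, 2025.
- D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- A. Gu and T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 1934.
- P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
- Y. Li et al. Gating is weighting: understanding gated linear attention through in-context learning. arXiv:2504.04308, 2025.
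- N. Muça Cirone et al. Theoretical foundations of deep selective state-space models. arXiv:2402.19047, 2024.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
- H. Peng et al. Random feature attention. *ICLR*, 2021.
- A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.
- A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 1967.
- T. Steifer. Provably shorter scratchpads in hybrid DeltaNet-attention decoders. arXiv:2605.16640, 2026.
- S. Yang et al. Gated linear attention transformers with hardware-efficient training. *ICML*, 2024.
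- R. Zattra et al. Where should a gate look? Input vs. state gating in diagonal state space models. arXiv:2611.11336, 2026.

## A Gated constructions: complete proofs

Logarithms without a subscript are natural. Unused token coordinates are set to zero.

### A.1 From weight functions to a gated head

For an entire function $p(u)=\sum_ac_au^a$ with real coefficients, put $\|p\|=\sum_a|c_a|m^{|a|}$. This norm is submultiplicative. Write $\mu_k=\min(u_1,\ldots,u_k)$.

Suppose that $p_k(u_1,\ldots,u_k)$, for $1\le k<n$, are such functions, with $p_1=1$ and $\|p_k\|\le\Lambda$. Suppose also that on $\{0,\ldots,m\}^k$ they are nonnegative and satisfy

$$
\sum_{j=1}^kp_j(u_j-\mu_k)\le\frac14\sum_{j=1}^kp_j.
\tag{3}
$$

We prove that $r_{\rm ov}(m,n)\le(mn)^{O(1)}\Lambda^2$, with diagonal gates when $n=3$.

**Sampling products.** For a uniform coordinate $I$, we have $u_j/m=\mathbb E[x_Iy_{j,I}]$. Choose a monomial of $p_k$ with probability $|c_a|m^{|a|}/\|p_k\|$, and choose an independent coordinate for each of its factors. This gives

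$$
p_k=\mathbb E[f(x)b_1(y_1)\cdots b_k(y_k)],\qquad |f|\le\Lambda,\quad b_j\in\{0,1\}.
$$

Put $\eta=1/(16mn)$. By Hoeffding's inequality and a union bound over at most $2^{mn}$ inputs, some average of $O(\Lambda^2mn/\eta^2)$ samples is within $\eta$ of $p_k$ everywhere. Adding the constant $\eta$ gives a weight in $[p_k,p_k+2\eta]$. Give the query itself weight $\eta$.

These changes add at most $2\eta mn=1/8$ to the left side of (3). They do not decrease the denominator, which is at least one. The error is therefore at most $3/8$. At length one it is zero.

**Matrix gates.** Implement each product at lag $k$ on its own coordinates $e_0,\ldots,e_k$. With $b_0=1$, set

$$
\phi_K(y)=b_k(y)e_0,\qquad
\Gamma(y)e_{i-1}=b_{k-i}(y)e_i\quad(1\le i\le k),\qquad
\Gamma(y)e_k=0,
$$

and $\phi_Q(x)=f(x)e_k$. This block contributes the required product at lag $k$ and zero at every other lag.

**Diagonal gates at length three.** Use the constant weights $p_0=\eta$ and $p_1=1$. Since $b_1=2\cdot\frac{1+b_1}2-1$, each lag-two product is a sum of two terms of the form $f(x)\gamma(y_1)b(y_2)$, with $\gamma\in\{1/2,1\}$.

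Let $\theta_i=i/4$ for $i=1,2,3$. The Vandermonde system $\sum_ic_i\theta_i^j=\mathbf 1[j=2]$, for $j=0,1,2$, has a solution. Use three coordinates with gates $\theta_i\gamma(y)$, keys $b(y)$, and query features $c_if(x)/\gamma(x)$. Their contributions cancel at lags zero and one and give the required term at lag two. The same construction with $\gamma=b=1$ and the other right sides gives $p_0$ and $p_1$.

### A.2 Three tokens

*Proof of the upper bound in Theorem 1.* Take $p_2=T(u_2-u_1)$, with $T$ from Equation (2). For $s\ge1$,

$$
sT(s)\le\pi^{-2},\qquad T(-s)\ge(1+\pi^2s/6)^2\ge6s.
$$

These bounds give (3). The Taylor coefficients of $T(-z)$ are nonnegative, so $\|p_2\|\le T(-2m)\le e^{2\pi\sqrt{2m}}$. Apply Appendix A.1. ∎

### A.3 Longer contexts

*Proof of the upper bounds in Theorem 2.* Fix $1/2<\alpha<1$ and $0<\rho<|\cos\pi\alpha|$.

**A comparison function with decay.** Let $f(z)=\prod_{j\ge1}(1-z/j^{1/\alpha})$. This canonical product satisfies the classical estimates (Boas, 1954, Chapter 4)

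$$
\log f(-s)\le\frac{\pi s^\alpha}{\sin\pi\alpha},\qquad
\log f(-s)\sim\frac{\pi s^\alpha}{\sin\pi\alpha},\qquad
\limsup_{s\to\infty}\frac{\log|f(s)|}{s^\alpha}\le\pi\cot\pi\alpha.
$$

They follow by comparing Riemann sums of step $s^{-\alpha}$ with $\int_0^\infty\log|1\pm t^{-1/\alpha}|\,dt$. Put $T_K(z)=f(\lambda z)^2$, where $2\pi\lambda^\alpha=K\sin\pi\alpha$. Then $T_K(0)=1$. There is $K_*=K_*(\alpha,\rho)$ such that, for $K\ge K_*$ and $s\ge1$,

$$
e^{\rho Ks^\alpha}\le T_K(-s)\le e^{Ks^\alpha},\qquad
0\le T_K(s)\le e^{-\rho Ks^\alpha}.
\tag{4}
$$

**The weights.** Set $K_{n-1}=K_*+\rho^{-1}\log(4m2^n)$ and $K_k=(2^{1-\alpha}/\rho)K_{k+1}$. Define

$$
p_1=1,\qquad p_{k+1}=\sum_{j\le k}p_jT_{K_{k+1}}(u_{k+1}-u_j).
$$

Let $P_k$ be the total weight of the indices $j\le k$ with $u_j=\mu_k$. We claim that

$$
Z_k:=\sum_{j\le k}p_j\exp\bigl(\rho K_k(u_j-\mu_k)^\alpha\bigr)\le2^kP_k.
\tag{5}
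$$

This holds for $k=1$. For the induction step, put $K=K_{k+1}$ and $b=u_{k+1}-\mu_k$.

Suppose $b\ge0$. For every integer $a\ge0$,

$$
T_K(b-a)e^{\rho Kb^\alpha}\le e^{2^{1-\alpha}Ka^\alpha}=e^{\rho K_ka^\alpha}.
$$

For $a\le b$, this follows from (4) and $b^\alpha\le a^\alpha+(b-a)^\alpha$. For $a>b$, use $(a-b)^\alpha+b^\alpha\le2^{1-\alpha}a^\alpha$. Taking $a=u_j-\mu_k$ shows that the new term of $Z_{k+1}$ is at most $Z_k$. The old terms do not increase, and $P_{k+1}\ge P_k$.

Suppose instead that $b=-s<0$. Then $P_{k+1}=p_{k+1}\ge P_ke^{\rho Ks^\alpha}$. Subadditivity gives

$$
Z_{k+1}\le P_{k+1}+e^{\rho Ks^\alpha}Z_k\le(1+2^k)P_{k+1}.
$$

This proves (5). The nonminimizers therefore have total weight at most $e^{-\rho K_k}2^kP_k\le P_k/(4m)$, which gives (3).

**Counting features.** The Taylor coefficients of $T_K(-z)$ are nonnegative, so $\|T_K(u_i-u_j)\|\le e^{K(2m)^\alpha}$. The recurrence and Appendix A.1 give

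$$
\log r_{\rm ov}(m,n)=O_{\alpha,\rho}\!\left(n(n+\log m)\,(2^{1-\alpha}/\rho)^n\,m^\alpha\right).
$$

Taking $\alpha=(1+\varepsilon)/2$ proves the first upper bound. For the second, take $\alpha=1-\eta$ and $\rho=1-6\eta^2$. When $n\le(1-\varepsilon)\log_2m$, the display is at most $m^{1-\varepsilon\eta+O(\eta^2)+o(1)}$. Choose $\eta$ sufficiently small. ∎

### A.4 Scalar gates and a second reading

**Scalar gates.** On input $(y,z,x)$, divide all weights by $\gamma(z)$. Merge the self token and $z$ into one source whose scalar value is the prediction on $(z,x)$. One-hot values can represent this function of $x,z$. The result is an ungated head with position-dependent keys and values, zero self weight, and shared query features

$$
\bigl(\gamma(x)\phi_Q(x),\ \langle\phi_Q(x),\phi_K(x)\rangle\bigr)\in\mathbb R^{r+1}.
$$

Opazo (2026, Theorem 1 and its positional extension) proves that such a nonnegative head, correct at exact length three, has dimension at least $2^{m/10-6}$ for $m\ge168$.

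**A second reading.** Put $k=\lceil\log_9(4m)\rceil$ and

$$
N(s)=\prod_{i=0}^{\lceil\log_2m\rceil}(2^i+s)^{2k}.
$$

For $1\le s\le m$, every factor is at least as large at $s$ as at $-s$. The factor with $2^i\le s<2^{i+1}$ is at least $9^k$ times as large. Hence $N(s)\ge4mN(-s)$.

On $(y,z,y,z,x)$, use $p_0=1/(8m)$, $p_1=p_2=0$, $p_3=N(u_2-u_1)$, and $p_4=N(u_1-u_2)$. The final error is at most $3/8$. These polynomials have degree $O(\log^2m)$, so they expand into $m^{O(\log^2m)}$ products of token coordinates. The matrix gates of Appendix A.1 implement them exactly.

## B The three-token lower bound: complete proofs

### B.1 Low rank gives low-degree averages

Index rows by $a\in\{0,1\}^{D\times2}$ and columns by $(\sigma,b)\in\{1,2\}^D\times\{0,1\}^D$. Put $\xi_i=a_{i,\sigma_i}\oplus b_i$. We can encode $|\xi|$ as an overlap using $4D$ coordinates $(i,\sigma',b')$. The query holds $a_{i,\sigma'}\oplus b'$ at each coordinate, and the key has ones exactly at the coordinates $(i,\sigma_i,b_i)$.

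Partition $[D]$ into blocks. The *profile* of a matrix $A$ is its average over uniform rows and columns, conditional on the Hamming weight of $\xi$ in each block. We call these weights *levels*.

Suppose $A$ has rank at most $R$ and entries of magnitude at most $B$. We prove that, for every $d$, its profile is uniformly within

$$
B\sqrt R\,2^{-d/2}
\tag{6}
$$

of a polynomial of total degree at most $d$ in the levels.

Let $F(\xi)=\mathbb E[A\mid\xi]$. All norms below use uniform probability measures. If $A=f(a)g_\sigma(b)$, its Fourier coefficients satisfy

$$
\widehat F(S)=\mathbb E_\sigma\bigl[\widehat f(S_\sigma)\widehat g_\sigma(S)\bigr],\qquad
S_\sigma=\{(i,\sigma_i):i\in S\}.
$$

The set $S_\sigma$ determines both $S$ and $\sigma|_S$. Thus Parseval's identity gives $\sum_S2^{|S|}\mathbb E_\sigma\widehat f(S_\sigma)^2\le\|f\|_2^2$. By Cauchy–Schwarz,

$$
\sum_S2^{|S|/2}|\widehat F(S)|\le\|f\|_2\|g\|_2.
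$$

For general $A$, apply this to each term of a singular value decomposition. The singular values sum to at most $\sqrt R\|A\|_2\le B\sqrt R$. Truncating $F$ at degree $d$ therefore incurs at most the error (6). Averaging the truncation over permutations within each block gives the required polynomial.

### B.2 Growth outside an interval

Coppersmith and Rivlin (1992) prove that a polynomial of degree at most $d\le N$, bounded by one in magnitude at $0,\ldots,N$, is bounded by $ae^{bd^2/N}$ on $[0,N]$. Here $a,b$ are absolute constants. Chebyshev's extremal inequality costs a further factor of at most $e^{2d\sqrt{s/N}}$ at distance $s$ outside this interval.

We combine these as in Buhrman et al. (1999). If $\deg P\le d\le N$ and $|P|\le1$ on a run of consecutive integers spanning length at least $N$, then at distance $s$ from that run,

$$
|P|\le\exp\!\left(C_0\bigl(1+d^2/N+d\sqrt{s/N}\bigr)\right).
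\tag{7}
$$

The constant $C_0\ge1$ is absolute.

### B.3 Arbitrary values and unbounded weights

*Proof of the lower bound in Theorem 1.* Put $M=\lfloor m/20\rfloor$. Each query $x$ consists of $4M$ ones followed by four copies of the encoding in Appendix B.1, with $D=M$. The variable source $z$ is zero on the first part and contains four copies of the key encoding. Its overlap is $4v$, where $v=|\xi|$. For $0\le u\le M$, fix a source $y^{(u)}$ with $4u$ ones, all in the first part.

**Removing the values.** On $(z,x)$, let $q(x,z)>0$ be the denominator and $h$ the prediction. On $(y^{(u)},z,x)$, let $p(x,z)$ be the weight of $y^{(u)}$ and $F$ the prediction. With $g=g_x(y^{(u)})$,

$$
p(F-g)=q(h-F),\qquad |h-4v|<\tfrac12,\qquad |F-4\min(u,v)|<\tfrac12.
$$

Let $\kappa=\kappa_u(x)$ be an integer nearest to $g/4$, and define $B_u(x,z)=p(x,z)(v-\kappa)$. The matrix $v-\kappa$ has rank at most $m+1$, so $\operatorname{rank}B_u\le r(m+1)$. We claim that

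$$
|B_u|\le q\quad(v\le u),\qquad B_u\ge\tfrac12(v-u)q\quad(v>u).
\tag{8}
$$

Suppose $v\le u$. If $v=\kappa$, then $B_u=0$. Otherwise $|F-g|\ge4|v-\kappa|-5/2\ge|v-\kappa|$, while $|h-F|<1$. This proves the first bound.

If $v>u$, then $F-g<4(u-\kappa)+5/2<4(v-\kappa)$. Since $p\ge0$,

$$
4B_u\ge p(F-g)=q(h-F)\ge q\bigl(4(v-u)-1\bigr).
$$

This proves the second bound.

**Rescaling.** Fix $\eta>0$ with $C_0\sqrt{20\eta}\le1/24$. Put

$$
A=q^2+\sum_{(1/2+\eta)M\le u\le M}B_u^2,\qquad
R=(M+2)(r+1)^2(m+1)^2,\qquad \ell=\log(4R),
$$

where squares are entrywise. The matrix $A$ is positive and has rank at most $R$.

By Sinkhorn (1967), every positive rectangular matrix can be scaled by positive row and column factors so that all row and column means equal one. Scale $A$ in this way. By Jensen's inequality, its operator norm between the uniform $L^2$ spaces is at most one. Its singular value decomposition is therefore $\sum_is_if_i(x)g_i(z)$, with at most $R$ terms, $s_i\le1$, and unit-norm $f_i,g_i$.

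Set to zero the rows with $\sum_if_i(x)^2>4R$ and the columns with $\sum_ig_i(z)^2>4R$. By Markov's inequality, each operation removes at most one quarter of the mass. The remaining matrix has mean at least $1/2$. By Cauchy–Schwarz, its entries are at most $4R=e^\ell$.

Apply the same scalings and deletions to $q^2$ and each $B_u^2$ in the sum. Let $Q(v)$ and $\Phi_u(v)$ be their profiles. By (6), each has a degree-$d$ approximation with error at most $e^{2\ell-d/3}$. By (8),

$$
0\le\Phi_u(v)\le Q(v)\quad(v\le u),\qquad
\Phi_u(v)\ge\tfrac14(v-u)^2Q(v)\quad(v>u).
\tag{9}
$$

Assume for contradiction that $\ell\le c\sqrt M$, where $c$ is a small absolute constant and $M$ is large. Note that $\ell\ge\log M$.

**Finding mass at high levels.** The level $v$ is binomial with mean $M/2$. Levels with $|v-M/2|>\eta M$ contribute at most $2e^{\ell-2\eta^2M}\le1/4$ to the mean. Some $v_0$ with $|v_0-M/2|\le\eta M$ therefore has $Q(v_0)+\sum_u\Phi_u(v_0)\ge1/4$. Equation (9) gives $Q(v_0)\ge1/(4(M+2))\ge e^{-\ell}$.

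Let $Q_I$ be the maximum of $Q$ over the integers in $[(1/2+3\eta)M,M]$. They span length at least $M/4$, and $v_0$ is within $5\eta M$ of this run. For $d=\lceil20\ell\rceil$, the factor in (7) is at most $e^{d/12}$. Applying it to the approximation of $Q$ gives

$$
e^{-\ell}\le e^{d/12}Q_I+2e^{2\ell-d/4}\le e^{d/12}Q_I+2e^{-3\ell}.
$$

Hence $Q_I\ge e^{-3\ell}$.

**Choosing a threshold.** Put $k=\lceil4\ell/\eta\rceil$. Let $v_*$ maximize $(v/M)^kQ(v)$ on $\{0,\ldots,M\}$, with maximum

$$
Q_*\ge e^{-3\ell}(1/2+3\eta)^k.
$$

We have $Q\le e^\ell$ and $\log\frac{1/2+3\eta}{1/2+2\eta}>\eta$. Therefore $v_*>(1/2+2\eta)M$.

Fix an integer constant $s$ with $s^2/4-1>2e^{2C_0}$, and put $u=v_*-s$. For large $M$, this $u$ occurs in the sum defining $A$. By (9), the function $(v/M)^k\Phi_u(v)/Q_*$ lies in $[0,1]$ on $\{0,\ldots,u\}$ and is at least $s^2/4$ at $u+s$.

Since $Q_*\ge e^{-O(\ell)}$, this function is within one of a polynomial of degree $O(\ell)$. Equation (7) now gives

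$$
s^2/4-1\le2\exp\bigl(C_0(1+O(c^2)+O(c\sqrt s))\bigr).
$$

This is false for sufficiently small $c$. Thus $\ell>c\sqrt M$, and $r\ge2^{\Omega(\sqrt m)}$. ∎

## C The context-length lower bound: complete proofs

With the overlap readout, every nonminimizer exceeds the target by at least one. Correctness therefore places more than half of the total weight on minimizers. Appendices C.1–C.3 use no other property of the readout.

### C.1 Averaging the denominator

Let $N$ exceed a sufficiently large absolute constant. Suppose

$$
1\le J\le N+1,\qquad 204JN\le m,\qquad J+2\le n.
$$

Put $R=r+1$ and $d=\lceil10\log(5R)\rceil$, and assume $d\le N$. For a sequence $U$ of at most $J$ levels in $\{0,\ldots,50N\}$, let $\mu(U)$ be the minimum of $4N$ and the entries of $U$. We construct a function $\Psi$ with four properties.

- **(P1)** $\Psi(\varnothing)=1$, appending levels never decreases $\Psi$, and $\Psi\le e^d-1$.
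- **(P2)** If every entry of $V$ exceeds $\mu(U)$, then $\Psi(U,V)\le2\Psi(U)$.
- **(P3)** If $u<\mu(U)$, then $\Psi(U,u)\ge2\Psi(U)$.
- **(P4)** At each fixed length, $\Psi$ is within one of a polynomial of total degree at most $d$.

**The inputs.** Each query consists of $4N$ ones and the encoding of Appendix B.1, with $J$ blocks of $50N$ positions. A fixed source $z$ has ones exactly on the first $4N$ coordinates. The $j$th variable source is a key encoding supported on block $j$.

For a list $Y$ of the first $k\le J$ variable sources, prepend them successively to $(z,x)$. Let $A(x,Y)$ be the resulting denominator divided by the denominator on $(z,x)$. The matrix $A$, with columns of all lengths included, has rank at most $R$. If all variable overlaps exceed $4N$, then $A(x,Y)\le2$.

**Half of the rows are bounded.** Call $x$ *good* if $A(x,Y)\le2R$ for every $Y$. We show that at least half of the queries are good.

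Call rows $a,a'$ *separated* if each block has more than $10N$ positions at which both bits differ. For any variable source, their two overlaps then sum to more than $10N$. At most one of these overlaps is at most $4N$. By Hoeffding's inequality, a fixed row fails to be separated from at most a $Je^{-N/4}$ fraction of all rows.

Suppose more than half of the rows are bad. Since $R\le e^{N/10}$, we have $(J+1)RJe^{-N/4}\le1/2$. Greedy selection gives $(J+1)R+1$ pairwise separated bad rows.

Any finite set of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. Indeed, choose a basis of maximum volume and apply Cramer's rule. Remove $J+1$ such bases successively from the selected rows of $A$. At least one row $x$ remains, and it has coefficients in $[-1,1]$ in each basis.

Fix $Y$. At most $J$ selected rows have a variable overlap at most $4N$, so one basis contains none of them. Every row of that basis has entry at most two in column $Y$. Hence $A(x,Y)\le2R$. This holds for all $Y$, contradicting the choice of $x$ as a bad row.

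**The profile.** Let $\beta\ge1/2$ be the fraction of good rows. At each length, let $\Psi$ be the profile of $\beta^{-1}\mathbf 1[x\text{ good}]A(x,Y)$. This matrix has rank at most $R$ and entries at most $4R$.

Conditional on the levels, the query is uniform. Given the query, the sources are independent, and the law of each depends only on its own level. The averages at different lengths are therefore consistent. Properties (P1)–(P3) follow by averaging the corresponding inequalities for denominators. Property (P4) follows from (6), since $4R^{3/2}2^{-d/2}\le1$.

### C.2 Bounding a polynomial across a gap

Fix $1/2<\alpha<1$. We prove that there is $C=C(\alpha)\ge1$ with the following property. If $P$ is a polynomial, $K,\Delta>0$, and $1\le K\Delta^\alpha\le\Delta/C$, then

$$
|P(s)|\le e^{4K|s|^\alpha}\ \text{ for all integers }|s|>\Delta
\quad\Longrightarrow\quad
|P(0)|+1\le e^{CK\Delta^\alpha}.
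\tag{10}
$$

Put $H=K\Delta^\alpha$, $b=2e\sum_{i\ge1}2^{(\alpha-1)i}$, and $k=\lceil16bH\rceil$. Taking $C\ge17b$ ensures $k\le\Delta$. The integer $h=\lceil\Delta/k\rceil$ then satisfies $\Delta\le hk\le2\Delta$.

With $\operatorname{sinc}z=(\sin z)/z$, define

$$
G(z)=\prod_{i\ge1}\operatorname{sinc}\!\left(\frac{ez}{2^ibk}\right)^{\lceil k2^{\alpha i}\rceil}.
$$

This is the characteristic function of a sum of independent uniform variables. By the choice of $b$, that sum lies in $[-1,1]$. For real $z$,

$$
|G(z)|\le\exp\bigl(k-k(|z|/(2bk))^\alpha\bigr).
$$

This is immediate for $|z|<2bk$. Otherwise use the factor with $2^ibk\le|z|<2^{i+1}bk$, whose sinc has magnitude at most $1/e$.

For integers $|j|>k$, we have $|hj|>\Delta$ and

$$
4K|hj|^\alpha\le8H(|j|/k)^\alpha\le k(|j|/(2bk))^\alpha.
$$

Thus $|P(hj)G(j)|\le e^k$. Now put

$$
E(z)=P(hz)\,G(z)\,\operatorname{sinc}\!\left(\frac z{2k+2}\right)^{2k+2}\prod_{i=1}^k\left(1-\frac{z^2}{i^2}\right).
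$$

This is a Schwartz function whose Fourier transform, in angular frequency, is supported in $[-2,2]$. Multiplication by polynomials does not enlarge that support. Since $2<\pi$, Poisson summation gives $\sum_{j\in\mathbb Z}(-1)^jE(j)=0$.

We have $E(0)=P(0)$ and $E(j)=0$ for $1\le|j|\le k$. Consequently,

$$
|P(0)|\le e^k\frac{(2k+2)^{2k+2}}{(k!)^2}\sum_{|j|>k}j^{-2}\le e^{O(k)}.
$$

Since $k=O_\alpha(H)$, this proves (10).

### C.3 Passing to finer scales

Fix $\alpha$ and $C$ as above, and an integer $t$ sufficiently large in terms of $\alpha$. Suppose $L\ge1$, $t^{L+1}\le N$, and $J=t(L+1)+1$. We prove that (P1)–(P4) imply

$$
d>c_0\sqrt{N/t}\,\bigl(t^{\alpha-1/2}/C\bigr)^L
\tag{11}
$$

for a small absolute constant $c_0>0$.

For $0\le l\le L$, set

$$
\delta_l=t^{L+1-l},\qquad K_l=C^{l-L}t^{-\alpha},\qquad
H_l=K_l\delta_l^\alpha=(t^\alpha/C)^{L-l}.
$$

Then $1\le H_l\le\delta_l/C$. If (11) fails, then

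$$
d\le c_0H_0\sqrt{N/\delta_0}\le c_0K_0N^\alpha\le c_0N.
\tag{12}
$$

Call $U$ *admissible* if

$$
\log\Psi(U)\ge K_0\bigl(4N-\mu(U)\bigr)^\alpha.
$$

By (P1) and (12), an admissible sequence has $\mu(U)\ge3N$. Call $U$ *$l$-tame* if, for every integer $0\le s\le\mu(U)$,

$$
\Psi(U,\mu(U)-s)\le\Psi(U)\exp\bigl(K_l\max(s,\delta_l)^\alpha\bigr).
$$

We construct an admissible $l$-tame sequence of length at most $tl$ for every $l\le L$.

**The initial scale.** The empty sequence is admissible. By (P2) and (P4), the polynomial approximating $\Psi(u)$ has magnitude at most three on $\{4N+1,\ldots,50N\}$. Equations (7) and (12) give

$$
\log\Psi(4N-s)\le\log4+C_0\left(1+c_0^2H_0+c_0H_0\sqrt{(s+1)/\delta_0}\right).
$$

For small $c_0$ and large $t$, this is at most $H_0\max(1,s/\delta_0)^\alpha$, because $H_0\ge t^\alpha/C$. The empty sequence is therefore $0$-tame.

**One source controls many.** Let $U$ be admissible and $l$-tame, with length at most $tl$. Write $\mu=\mu(U)$. For integers $0\le D_1,\ldots,D_t\le D\le N$, we claim that

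$$
\Psi(U,\mu,\mu-D_1,\ldots,\mu-D_t)\le\Psi(U)\exp\bigl(CK_l\max(D,\delta_l)^\alpha\bigr).
\tag{13}
$$

Put $\Delta=\max(D,\delta_l)$. For integers $|s|\le N$, consider

$$
\varphi(s)=\frac{\Psi(U,\ \mu+2s,\ \mu-D_1+s,\ldots,\mu-D_t+s)}{\Psi(U)}.
$$

All appended levels lie in $[N,6N]$. By (P4), some polynomial $P$ of degree at most $d$ is within one of $\varphi$ at these integers.

If $s>\Delta$, every appended level exceeds $\mu$, so $\varphi(s)\le2$. If $s<-\Delta$, the last $t$ levels all exceed $\mu+2s$. Property (P2) and tameness then give $\varphi(s)\le2e^{K_l(2|s|)^\alpha}$. Since $K_l\Delta^\alpha\ge1$, in both cases

$$
|P(s)|\le e^{4K_l|s|^\alpha}\qquad(\Delta<|s|\le N).
$$

On all integers in $[-N,N]$, property (P1) gives $|P|\le e^d$. For $|s|>N$, Equations (7) and (12) therefore give

$$
|P(s)|\le\exp\bigl(4C_0d\sqrt{|s|/N}\bigr)\le e^{K_l|s|^\alpha},
$$

provided $4C_0c_0\le1$. Finally, $K_l\Delta^\alpha\le\Delta/C$, because this holds at $\delta_l$ and $\alpha<1$. Equation (10) proves (13).

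**The next scale.** Let $l<L$, and put $U_0=(U,\mu)$. This sequence is admissible. As long as $U_{i-1}$ is not $(l+1)$-tame, append a level $\mu(U_{i-1})-s_i$ that violates tameness, obtaining $U_i$. Thus

$$
\log\frac{\Psi(U_i)}{\Psi(U_{i-1})}>CK_l\max(s_i,\delta_l/t)^\alpha.
$$

The right side is at least $K_0s_i^\alpha$. Subadditivity of $s\mapsto s^\alpha$ shows that every $U_i$ is admissible.

Suppose the process reaches $U_t$. Put $D=\sum_is_i$, which is at most $N$ by admissibility. Using subadditivity again,

$$
\log\frac{\Psi(U_t)}{\Psi(U)}
>CK_l\left(\sum_{i=1}^t\max(s_i,\delta_l/t)\right)^{\alpha}
\ge CK_l\max(D,\delta_l)^\alpha.
$$

This contradicts (13). Hence one of $U_0,\ldots,U_{t-1}$ is $(l+1)$-tame, and its length is at most $t(l+1)$.

**The final scale.** Take an admissible $L$-tame sequence $U$, and append $\mu,\mu-1,\ldots,\mu-t$, where $\mu=\mu(U)$. By (P3), this multiplies $\Psi$ by at least $2^t$. Since $\delta_L=t$ and $K_Lt^\alpha=1$, Equation (13) bounds the same factor by $e^C$. For $t>2C$ this is a contradiction, proving (11).

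### C.4 Choosing the parameters

*Proof of the lower bound in Theorem 2.* Take $\alpha=1-\varepsilon/4$. Fix $t$ large enough for Appendix C.3, with $t^{\varepsilon/4}\ge C$ and with $t^2$ above the constant required in Appendix C.1. Implied constants below depend only on $\varepsilon$.

Put $J_L=t(L+1)+1$ and $N_L=\lfloor m/(204J_L)\rfloor$. Choose the largest $L\ge1$ satisfying

$$
J_L+2\le n,\qquad t^{L+1}\le N_L.
$$

For large $m$, such an $L$ exists unless $n<2t+3$. In that case Theorem 1 already gives the claim.

Otherwise $J_L\le N_L+1$ and $L=O(\log m)$. If $d=\lceil10\log(5(r+1))\rceil$ is at most $N_L$, Appendix C.1 and Equation (11) give

$$
d=\Omega\bigl(\sqrt{N_L}\;t^{(1-\varepsilon)L/2}\bigr).
$$

If $d>N_L$, this bound is immediate from $t^L\le N_L$.

By maximality, $L+1$ violates one of the two conditions. If it violates the first, then $L\ge n/t-3$. Since $N_L=\Omega(m/L)$, we obtain $d=\Omega(2^{cn}\sqrt m)$ for some $c>0$.

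If it violates the second, then both $t^L$ and $N_L$ are $\Omega(m/\log m)$. Hence

$$
d=\Omega\bigl((m/\log m)^{1-\varepsilon/2}\bigr)=\Omega(m^{1-\varepsilon}).
$$

In either case, $d=O(1+\log r)$ gives the stated bound. ∎
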